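# Negative results for feedforward neural networks with one arbitrary hidden layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d\ge 2$. We prove that some continuous functions of $d$ variables are approximated arbitrarily slowly, even in measure, by deep networks in which one whole hidden layer has arbitrary activation functions. The earlier layers are piecewise linear, and the later ones may use splines or rational functions. With two arbitrary layers the statement is false. For ReLU networks of width $n$ and depth $r\ge n$ with one arbitrary layer, the worst-case uniform error on Lipschitz functions is $n^{-\Theta(r)}$. No polynomial lower bound holds even if the arbitrary layer comes first: $(d\log(1/\varepsilon))^{O(\log d)}$ units then suffice for uniform accuracy $\varepsilon$.

## 1. Introduction

A feedforward network with $r$ hidden layers computes a function
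$$F=A_r\circ\varphi_r\circ A_{r-1}\circ\dots\circ\varphi_1\circ A_0:\mathbb R^d\to\mathbb R,$$
where the $A_i$ are affine and $\varphi_i$ applies an activation function to each coordinate. We allow every unit its own activation. For a class $\mathcal A$ of such functions, put $E(f,\mathcal A)_X=\inf_{F\in\mathcal A}\|f-F\|_X$.

Almira, Lopez-de-Teruel, Romero-López and Voigtlaender [1] showed that these errors can decay arbitrarily slowly in two situations:

- there is one hidden layer with an arbitrary continuous activation, and $d\ge2$;
- there are any number of layers, and the activation is a rational function or a spline with finitely many pieces.

In the opposite direction, Maiorov and Pinkus [11] constructed an activation for which two hidden layers of fixed size approximate every continuous function. Later fixed-size constructions, such as [15, 4], also use a special activation in at least two layers. We ask whether one such layer would be enough when it is supported by an ordinary deep network.

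Call a continuous function on $\mathbb R$ *$m$-standard* if $\mathbb R$ splits into at most $m$ closed intervals, on each of which it is a quotient of polynomials of degree at most $m$ with nonvanishing denominator. Call it *$m$-linear* if all the pieces are affine. We consider networks with at most $r$ hidden layers of at most $n$ units each. One hidden layer is *free*, which means that its activations are arbitrary Borel functions. We use three classes.

- $\mathcal T_{r,n,m}$: the layers before the free layer are $m$-linear, and those after it are $m$-standard.
- $\mathcal F_{r,n,m}\subset\mathcal T_{r,n,m}$: the free layer is the first one.
- $\mathcal L_{r,n,m}$: the free layer is the last one and has continuous activations, and the other layers are $m$-standard.

In Section 2 we prove the following for $d\ge2$, every bounded set $K$ of positive measure, all sequences $r_k,n_k,m_k$, and every null sequence $\varepsilon_k$. There is a continuous $f$ such that
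$$\bigl|\{x\in K:|f(x)-F(x)|\ge\varepsilon_k\}\bigr|\ge |K|/10\qquad\text{for all }k\text{ and all }F\in\mathcal T_{r_k,n_k,m_k}.$$
Both kinds of networks in [1] belong to the classes $\mathcal F$. For $d\ge2$ and sets with nonempty interior, this theorem therefore contains both results of [1]. Section 3 treats the classes $\mathcal L$. Together, the two sections show that *neither layer of the Maiorov–Pinkus network can be given a spline or rational activation*, whatever is used in the other layer.

The earlier methods do not apply to these classes. VC-dimension arguments, as in [14], fail because one free unit already has infinite VC dimension. The proof for one hidden layer in [1] rests on Maiorov's order $n^{-s/(d-1)}$ for approximating functions of smoothness $s$ by sums of $n$ ridge functions [10]; see [5] for a corrected proof and an extension to multivariate ridge functions. That estimate requires the free units to be combined linearly. In Section 4 we show that every polynomial lower bound fails once a median is allowed. We also show there that our quantitative bound is sharp for deep networks, up to the constant in the exponent.

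The assumption $d\ge2$ is needed, since on a segment a single free unit computes every continuous function. We do not settle the case of a free middle layer preceded by activations with nonaffine pieces.

Throughout, $d\ge2$, $Q=[0,1]^d$, $|A|$ is Lebesgue measure, $\|\cdot\|$ is the maximum norm on $\mathbb R^d$, and $\operatorname{sgn}0=1$. All three classes increase with $r,n,m$. They are invariant under affine changes of the variable and of the value.

## 2. A negative result for networks with one free layer

We sample the network on a large finite set on which each free unit takes comparatively few values. This set enlarges the $2^n$-point configuration familiar from the theory of ridge functions (see [7]). Counting sign vectors is a standard route to lower bounds [10, 5]. Here we treat the sampled values of the free units as parameters.

We use Warren's theorem in the form of [6, Corollary 2.1].

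**Theorem 1 (Warren).** *A list of $S\ge D$ real polynomials of degree at most $\Delta$ in $D$ variables takes at most $(8e\Delta S/D)^D$ sign vectors in $\{-1,0,1\}^S$.*

Fix $r,n,m$. After padding with zero units and identity layers, each $F\in\mathcal F_{r,n,m}$ has the form
$$F(x)=\Phi\bigl(g_1(a^1\cdot x),\dots,g_n(a^n\cdot x);w\bigr).\tag{1}$$
Here $w$ lists the weights, biases, knots and coefficients of the later layers. Put $t=20(rnm)^2$. Then $w$ has at most $t$ entries, and $\operatorname{sgn}\Phi$ can be evaluated with at most $t$ arithmetic operations and comparisons. Set
$$H=1000t^2,\qquad \Gamma=\{0,\dots,H-1\}^n,\qquad N=H^n.$$
Call a vector in $\{\pm1\}^\Gamma$ *admissible* if it equals
$$\bigl(\operatorname{sgn}\Phi(y_1(k),\dots,y_n(k);w)\bigr)_{k\in\Gamma}$$
for some $w$ and some functions $y_j:\Gamma\to\mathbb R$ such that $y_j(k)$ does not depend on $k_j$. Let $\mathcal P$ be the set of sign vectors that differ from an admissible vector in at most $N/4$ places.

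**Lemma 2.** *A uniformly random sign vector lies in $\mathcal P$ with probability at most $1/100$.*

*Proof.* The values of the $y_j$ and the entries of $w$ make up at most $nH^{n-1}+t\le D:=2tH^{n-1}$ real variables.

As in [6], for fixed $k$ we view the evaluation as a binary decision tree with at most $2^t$ comparison nodes. Each node tests the sign of a rational function whose numerator and denominator have degree at most $2^t$. Equivalently, it tests the sign of their product. So the whole vector is determined by the signs of $2^tN$ polynomials of degree at most $2^{t+1}$. By Theorem 1, the number of admissible vectors is at most
$$(8e\,4^tH/t)^{2tN/H}=\exp\Bigl(N\,\frac{\log(8000e\,t\,4^t)}{500t}\Bigr)\le e^{N/40}.$$
By Hoeffding's inequality, a random vector is within Hamming distance $N/4$ of a given vector with probability at most $e^{-N/8}$. Thus $\mathcal P$ has probability at most $e^{-N/10}<1/100$. ∎

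The set $\mathcal P$ does not depend on the directions $a^j$. This allows one target function to work for all directions.

Fix a smooth $\mathbb Z^d$-periodic function $\beta$ with values in $[0,1]$ that vanishes near $\partial Q$ and equals $1$ on a subset of $Q$ of measure at least $0.99$.

**Lemma 3.** *Let $M=100d(2H)^{2n}$. There is a smooth $\mathbb Z^d$-periodic function $h$, with $|h|\le1$ and $|\partial^\alpha h|\le C_{\alpha,d}M^{|\alpha|}$ for all $\alpha$, such that*
$$|\{x\in Q:|h(x)-F(x)|\ge1\}|\ge1/5\qquad\text{for all }F\in\mathcal F_{r,n,m}.$$

*Proof.* Put $X=M^d$ and choose independent uniform signs $\chi(u)$ for $u\in(\mathbb Z/M\mathbb Z)^d$. For a family $(u_k)_{k\in\Gamma}$ of distinct elements of this group, consider the proportion of $u$ for which
$$(\chi(u+u_k))_{k\in\Gamma}\in\mathcal P.\tag{2}$$
Its mean is at most $1/100$ by Lemma 2, and changing one sign changes it by at most $N/X$. By McDiarmid's bounded differences inequality [12], it exceeds $1/50$ with probability at most $\exp(-X/(5000N^2))$.

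There are at most $X^N$ families. Since $X\ge4\cdot10^4N^4$, we have $X>5000N^3\log X$. We can therefore fix $\chi$ so that the proportion is at most $1/50$ for every family. Put
$$\chi_*(x)=\chi(\lfloor Mx\rfloor),\qquad h(x)=\chi_*(x)\beta(Mx),$$
with the floor taken coordinatewise. The bounds on $h$ and its derivatives are immediate.

Let $F$ be as in (1). Since $d\ge2$, there are vectors $v^j\perp a^j$ with $\|v^j\|=1$. With $\rho=1/(50d)$, define
$$z_k=\rho\sum_{j=1}^nk_j(2H)^{-j}v^j,\qquad k\in\Gamma.$$
The value $g_j(a^j\cdot(x+z_k))$ does not depend on $k_j$. Hence $(\operatorname{sgn}F(x+z_k))_k$ is admissible for every $x$.

We have $\|z_k\|\le\rho/2$. Considering the first coordinate in which $k\ne k'$ differ gives
$$\|z_k-z_{k'}\|\ge\tfrac12\rho(2H)^{-n}\ge1/M.$$
Write $Mx=u+\tau$ with $u\in\mathbb Z^d$ and $\tau\in[0,1)^d$. By these two bounds, the vectors $u_k=\lfloor\tau+Mz_k\rfloor$ are distinct modulo $M$ for each fixed $\tau$. Also $\chi_*(x+z_k)=\chi(u+u_k)$. Integrating the bound for (2) over $\tau$, we find that $(\chi_*(x+z_k))_k\in\mathcal P$ only on a subset of $Q$ of measure at most $0.02$.

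Let $W=\{x\in Q:\operatorname{sgn}F(x)\ne\chi_*(x)\}$. The cube $[\rho,1-\rho]^d$ has measure at least $0.96$. So for all $x$ in a set of measure at least $0.94$, more than $N/4$ of the points $x+z_k$ lie in $W$. Integration gives $N|W|\ge0.94N/4$.

Finally, $|h-F|\ge1$ at every point of $W$ where $\beta(Mx)=1$. These points have measure at least $0.235-0.01>1/5$. ∎

We now allow layers before the free one. Divide $Q$ into $J^d$ cubes of side $1/J$. Given $F\in\mathcal T_{r,n,m}$, call a cube *regular* if $F$ agrees on it with a member of $\mathcal F_{r,n,m}$.

**Lemma 4.** *The cubes that are not regular have total measure at most $C_d(2nm)^{dr}/J$. On each regular cube $I$, for all $c\in\mathbb R$ and $\lambda>0$,*
$$|\{x\in I:|c+\lambda h(Jx)-F(x)|\ge\lambda\}|\ge|I|/5.$$

*Proof.* On a convex set where its input is affine, an $m$-linear layer breaks along at most $nm$ hyperplanes. These produce at most $(2nm)^d$ pieces. Thus $Q$ is covered by at most $(2nm)^{dr}$ closed convex sets on which the input of the free layer is affine.

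A cube that meets none of their boundaries is regular, and the boundary of a convex set meets at most $C_dJ^{d-1}$ cubes. This proves the first assertion. The second follows from Lemma 3 by affine invariance. ∎

We can now prove the main theorem.

**Theorem 5.** *Let $K\subset\mathbb R^d$ be bounded and measurable with $|K|>0$. Let $r_k,n_k,m_k$ be sequences of natural numbers, and let $\varepsilon_k\to0$. Then there is $f\in C(\mathbb R^d)$ such that*
$$|\{x\in K:|f(x)-F(x)|\ge\varepsilon_k\}|\ge|K|/10$$
*for all $k$ and all $F\in\mathcal T_{r_k,n_k,m_k}$. In particular,*
$$E(f,\mathcal T_{r_k,n_k,m_k})_{L^q(K)}\ge(|K|/10)^{1/q}\varepsilon_k\qquad\text{for all }k\text{ and all }0<q\le\infty.$$

*Proof.* We may assume that $K\subset Q$ and $\varepsilon_k>0$. For $i\ge0$ put $\lambda_i=20\cdot21^{-i}\sup_k\varepsilon_k$. The sets
$$\mathcal K_i=\{k:\lambda_{i+1}/20<\varepsilon_k\le\lambda_i/20\}$$
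are finite and partition $\mathbb N$. Choose one class $\mathcal T^{(i)}=\mathcal T_{r,n,m}$ containing $\mathcal T_{r_k,n_k,m_k}$ for all $k\in\mathcal K_i$, and let $h_i$ be the function that Lemma 3 gives for these $r,n,m$. We take
$$f(x)=\sum_{i\ge0}\lambda_ih_i(J_ix),$$
where the integers $J_i$ are chosen inductively.

Let $S$ be the sum of the terms preceding the $i$-th. For large $J_i$, the oscillation of $S$ on each cube of side $1/J_i$ is at most $\lambda_i/10$.

The averages of the indicator of $K$ over the cubes converge to that indicator in $L^1$. Hence the cubes with $|K\cap I|\ge0.95|I|$ have total measure tending to $|K|$. By Lemma 4, we can take $J_i$ so large that, for every $F\in\mathcal T^{(i)}$, the regular ones among them have total measure at least $2|K|/3$.

On each of these cubes, apply Lemma 4 with $c$ a value of $S$ on the cube. It gives
$$|S(x)+\lambda_ih_i(J_ix)-F(x)|\ge9\lambda_i/10$$
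on a subset of $K\cap I$ of measure at least $0.15|I|$. In total this is a subset of $K$ of measure at least $|K|/10$. The remaining terms of the series sum to at most $\lambda_i/20$ in absolute value. On that subset we therefore have $|f-F|\ge\lambda_i/20\ge\varepsilon_k$ for all $k\in\mathcal K_i$. ∎

The lemmas also give a bound for smooth targets.

**Theorem 6.** *For $s\in\mathbb N$ there is $C=C(d,s)$ with the following property. For all $r,n,m$ there is $f$ with $\|f\|_{C^s(Q)}\le1$ such that every $F\in\mathcal T_{r,n,m}$ satisfies*
$$|f-F|\ge(2rnm)^{-Cn}(2nm)^{-Cr}$$
*on a subset of $Q$ of measure at least $1/10$. For the class $\mathcal F_{r,n,m}$, the second factor can be omitted.*

*Proof.* Take $f(x)=c_{d,s}(MJ)^{-s}h(Jx)$ with $J=\lceil2C_d(2nm)^{dr}\rceil$ and a small constant $c_{d,s}>0$. The regular cubes fill at least half of $Q$, and $M\le(2rnm)^{C'n}$ with $C'=C'(d)$. Now apply Lemma 4. For $\mathcal F_{r,n,m}$, take $J=1$ and apply Lemma 3. ∎

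## 3. A negative result for networks whose last hidden layer is free

If the earlier layers have nonaffine pieces, the level sets of the free units are curved, and the sampling set of Section 2 is no longer available. When the free layer is last, a differential equation can take its place.

The use of differential equations to restrict superpositions goes back to Hilbert and Ostrowski. Vitushkin and Henkin [13] studied linear superpositions with fixed smooth inner functions. We need an estimate that remains uniform when the inner functions vary.

**Lemma 7.** *For all $r,n,m$ there is a continuous $\mathbb Z^d$-periodic function $h$ with $|h|\le1$ such that $\|h-F\|_{L^1(Q)}\ge1/5$ for all $F\in\mathcal L_{r,n,m}$.*

*Proof.* In this proof, "bounded degree" means bounded in terms of $d,r,n,m$. Write $F=\sum_{j=1}^ng_j\circ p_j$, where $p_j$ is the input of the $j$-th free unit.

For each choice of one piece in every earlier unit, the input of a unit is formally a rational function $u$ of bounded degree. We discard choices for which a denominator vanishes identically. Let $Z$ be the product of all the denominators of these $u$ and all the nonzero numerators of the functions $u-\kappa$, where $\kappa$ runs over the knots of the unit.

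Then $Z$ is a nonzero polynomial of bounded degree. On a ball that avoids its zeros, induction on the layers shows that each standard unit stays within one piece. Hence the $p_j$ are smooth rational functions of bounded degree on that ball.

On such a ball, for smooth $g$ and $|\alpha|\le2n$,
$$\partial^\alpha(g\circ p_j)=\sum_{l=0}^{2n}b_{\alpha,l,j}\;g^{(l)}\circ p_j,$$
where the $b_{\alpha,l,j}$ are rational functions of bounded degree that do not depend on $g$. The system $\sum_\alpha c_\alpha b_{\alpha,l,j}=0$ has $n(2n+1)$ equations and at least $(n+1)(2n+1)$ unknowns. By Cramer's rule, it has a nonzero solution in polynomials $c_\alpha$ of bounded degree. Approximating the $g_j$ locally uniformly by smooth functions, we obtain
$$\sum_{|\alpha|\le2n}c_\alpha\,\partial^\alpha F=0\quad\text{on the ball, in the sense of distributions.}\tag{3}$$

Let $\phi(x)=e^{x_1}+\dots+e^{x_d}$. Suppose that for every $\nu\in\mathbb N$ some $F_\nu\in\mathcal L_{r,n,m}$ satisfies
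$$\|\cos(\nu\phi)-F_\nu\|_{L^1(Q)}\le1/4.\tag{4}$$
Normalize the corresponding polynomials $Z_\nu$ and pass to a subsequence on which $Z_\nu\to Z_\infty\neq0$. Choose finitely many disjoint closed balls in $Q\setminus\{Z_\infty=0\}$ of total measure greater than $0.9$. For large $\nu$ they avoid the zeros of $Z_\nu$.

On each ball, write the operator in (3) for $F_\nu$ as $\sum c_{\alpha,\nu}(x)(i\nu)^{-|\alpha|}\partial^\alpha$. Normalize it so that the polynomial $\sum c_{\alpha,\nu}(x)\xi^\alpha$ has a coefficient vector of norm one. Along a further subsequence these polynomials converge to some $\Theta(x,\xi)\ne0$.

The functions $x_1,\dots,x_d,e^{x_1},\dots,e^{x_d}$ are algebraically independent. So $\theta(x)=\Theta(x,\nabla\phi(x))$ is a nonzero analytic function on each ball, and its zero set is null. Choose a smooth $\psi$ with $0\le\psi\le1$ and $\int\psi>0.9$, compactly supported in the interiors of the balls and away from the zeros of $\theta$.

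Testing the equations against $(\psi/\theta)e^{-i\nu\phi}$ gives
$$\int_QF_\nu\,(\psi+o(1))\,e^{-i\nu\phi}=0,$$
where the $o(1)$ is uniform in $x$. The $F_\nu$ are bounded in $L^1(Q)$ by (4), so $\int F_\nu\psi e^{-i\nu\phi}\to0$. On the other hand, $\nabla\phi$ never vanishes, and therefore
$$\int\cos(\nu\phi)\,\psi\, e^{-i\nu\phi}\to\tfrac12\int\psi>0.45.$$
This contradicts (4).

Hence, for some $\nu$, no member of $\mathcal L_{r,n,m}$ satisfies (4). Take $h$ to be the periodic extension of $\beta\cos(\nu\phi)$ from $Q$. ∎

**Theorem 8.** *Let $K\subset\mathbb R^d$ be compact with nonempty interior, and let $1\le q\le\infty$. For all sequences $r_k,n_k,m_k$ and every null sequence $\varepsilon_k$, there is $f\in C(\mathbb R^d)$ such that*
$$E(f,\mathcal L_{r_k,n_k,m_k})_{L^q(K)}\ge\varepsilon_k\qquad\text{for all }k.$$

*Proof.* After an affine change of variables and a rescaling of the $\varepsilon_k$, we may assume $Q\subset K$. It then suffices to bound the error in $L^1(Q)$.

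Use the series from the proof of Theorem 5, with $\mathcal L$ in place of $\mathcal T$ and with $h_i$ from Lemma 7. Choose $J_i$ so that $S$ oscillates by at most $\lambda_i/10$ on each cube. Applying Lemma 7 on every cube gives
$$\|S+\lambda_ih_i(J_i\,\cdot)-F\|_{L^1(Q)}\ge\lambda_i/5-\lambda_i/10.$$
The tail of the series is at most $\lambda_i/20$. So the error is at least $\lambda_i/20\ge\varepsilon_k$ for $k\in\mathcal K_i$. ∎

## 4. Limits of the negative results

Let $\mathcal B$ be the set of functions $f:Q\to[-1,1]$ with $|f(x)-f(y)|\le\|x-y\|$. Both constructions in this section end with a median. Odd–even transposition sorting computes the median of an odd number $T$ of inputs with $T$ ReLU layers of at most $2T$ units.

The first construction combines digit extraction [3] with Kolmogorov's shifted grids [8]. Medians were used to remove the gaps of such grids in [9].

**Theorem 9.** *There are $n_0$ and $C$, depending only on $d$, such that for $r\ge n\ge n_0$,*
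$$n^{-Cr}\le\sup_{f\in\mathcal B}E(f,\mathcal T_{r,n,2})_{L^\infty(Q)}\le2n^{-r/4}.$$
*The upper bound uses only ReLU units outside the free layer.*

*Proof.* The lower bound follows from Theorem 6 with $s=1$, since $r^n\le n^r$ for $r\ge n\ge3$.

For the upper bound, put $b=\lceil\sqrt n\rceil$, $p=r-2d-2$, $\eta=1/(2d+1)$ and $\delta=\eta b^{-p}$. Define
$$V(y)=by-\delta^{-1}\sum_{j=1}^{b-1}\bigl(\mathrm{ReLU}(by-j+\delta)-\mathrm{ReLU}(by-j)\bigr).$$
For $y\in[0,1)$, this equals the fractional part $\{by\}$ whenever $\{by\}\le1-\delta$. If $\{b^py\}\le1-\eta$, then $\{b^ly\}\le1-\delta$ for $1\le l\le p$, and hence
$$b^py-V^{\circ p}(y)=\lfloor b^py\rfloor.\tag{5}$$
The left side is computed by $p$ ReLU layers of width $2b+2$.

Apply this to $y_{j,\nu}=x_j/2+\nu\delta$ for $1\le j\le d$ and $0\le\nu\le2d$. For each $j$, the condition for (5) fails for at most one $\nu$. So, at every $x\in Q$, the integer
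$$\sum_{j=1}^d b^{p(j-1)}\lfloor b^py_{j,\nu}\rfloor$$
is computed correctly for at least $d+1$ values of $\nu$. It identifies a cube of side $2b^{-p}$ containing $x$.

Let the $\nu$-th free unit be a continuous function that maps each such integer to a value of $f$ on the corresponding cube. The median of the $2d+1$ outputs is then within $2b^{-p}$ of $f(x)$. The network has $r$ hidden layers and width $d(2d+1)(2b+2)$. For large $n_0$, this width is at most $n$ and $p\ge r/2$. ∎

That construction relies on the layers before the free one. Without them, the free units are ridge functions, and a linear combination of ridge functions needs on the order of $\varepsilon^{-(d-1)}$ terms to approximate all of $\mathcal B$ within $\varepsilon$ [10, 5]. We show that a median of such combinations needs far fewer.

For a finite sum $P(z)=\sum c_\zeta e^{i\zeta\cdot z}$ with real frequencies, put $[P]=\sum|c_\zeta|^{1/2}$. Say that $P$ has *bandwidth* $\Omega$ if all its frequencies satisfy $\|\zeta\|_1\le\Omega$. Let
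$$\gamma=\frac1{2\pi}\int_0^{2\pi}(1-\cos\theta)^{1/2}\,d\theta=\frac{2\sqrt2}{\pi}.$$
Then $\gamma>3/4$ and $\gamma^{33}<1/27$.

The next lemma halves the number of variables. It uses the classical fact that Riesz products have mean one and yet are small with high probability; see [16, Chapter V].

**Lemma 10.** *Let $P$ be such a sum in $D\ge2$ variables with bandwidth $\Omega$. Let $2\le B\le\Omega$ and $k\in\mathbb N$. There are $2k$ linear maps $A_\mu:\mathbb R^D\to\mathbb R^{\lceil D/2\rceil}$ of norm at most $2$, depending only on $D,\Omega,B,k$, and random sums $P_\mu$ of bandwidth $\Omega^{9k^2}$, such that $\sum_\mu[P_\mu]\le3^k[P]$ and*
$$\mathbb E\Bigl|P(z)-\sum_\mu P_\mu(A_\mu z)\Bigr|^{1/2}\le2\gamma^k[P]\qquad\text{whenever }\|z\|\le B.$$

*Proof.* Write $z=(x,y)$ with $x,y\in\mathbb R^{\lceil D/2\rceil}$, appending a zero to $y$ if $D$ is odd. Put $R=2\Omega B\,16^k$ and
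$$A_{j,\pm}z=x\pm R^{-j}y,\qquad 1\le j\le k.$$
Since $|\cdot|^{1/2}$ is subadditive, it suffices to treat $P(z)=e^{i(\xi\cdot x+\eta\cdot y)}$ and extend the construction linearly.

Take independent uniform phases $\theta_1,\dots,\theta_k\in[0,2\pi)$, and define
$$\Pi_j(x)=\prod_{l=1}^j\bigl(1-\cos(R^l\eta\cdot x+\theta_l)\bigr),\qquad U_j(x)=e^{i\xi\cdot x}\,\Pi_{j-1}(x),$$
$$P_{j,\pm}(w)=\tfrac12U_j(w)\,e^{\pm i(R^j\eta\cdot w+\theta_j)}.$$
At $w=A_{j,\pm}z$, the last exponential equals $e^{i\eta\cdot y}e^{\pm i(R^j\eta\cdot x+\theta_j)}$. The telescoping identity
$$1=\Pi_k(x)+\sum_{j=1}^k\Pi_{j-1}(x)\cos(R^j\eta\cdot x+\theta_j)$$
therefore yields
$$\Bigl|P(z)-\sum_{j,\pm}P_{j,\pm}(A_{j,\pm}z)\Bigr|\le\Pi_k(x)+\frac12\sum_{j,\pm}|U_j(A_{j,\pm}z)-U_j(x)|.\tag{6}$$

Each $U_j$ is a sum of $3^{j-1}$ exponentials with coefficients of modulus at most one, and it has bandwidth $2\Omega R^{j-1}$. Each of these exponentials changes by at most $2\Omega B/R=16^{-k}$ between $x$ and $A_{j,\pm}z$. So the last term of (6) is at most $(3/16)^k\le\gamma^{2k}$. By independence, $\mathbb E\,\Pi_k(x)^{1/2}=\gamma^k$. This proves the error bound.

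Altogether the $P_{j,\pm}$ have fewer than $3^k$ terms, each with a coefficient of modulus at most one. Their bandwidth is $2\Omega R^k\le\Omega^{2+3k+4k^2}\le\Omega^{9k^2}$. ∎

**Theorem 11.** *There is an absolute constant $C$ with the following property. For $0<\varepsilon\le1/2$ there is*
$$n\le\bigl(d\log_2(1/\varepsilon)\bigr)^{C\log_2d}$$
*such that every $f\in\mathcal B$ is within $\varepsilon$, uniformly on $Q$, of a median of sums of continuous ridge functions that belongs to $\mathcal F_{n,n,2}$. All layers after the first use ReLU.*

*Proof.* Put $\delta=\varepsilon/4$ and $M=\lceil d/\delta^2\rceil$. Extend $f$ evenly and $2$-periodically in each variable, and let $P$ be its tensor Fejér mean of order $M$.

The univariate kernel is at most $1/(2Mu^2)$ at $u\in[-1,1]$, so its second moment is at most $1/M$. Thus $|f-P|\le(d/M)^{1/2}\le\delta$. Moreover, $P$ is real and $1$-Lipschitz, it has bandwidth $\Omega_0=\pi dM$, and $[P]\le(2M)^d$.

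Let $k$ be the least integer with
$$4\cdot3^{-k}(2M)^d\delta^{-1/2}\le1/16.$$
Put $L=\lceil\log_2d\rceil$, $k_l=33^lk$ and $\Omega_l=\Omega_{l-1}^{9k_l^2}$.

Starting from $P$, we apply Lemma 10 in $L$ rounds. In round $l$ we apply it, with new independent phases and with parameters $k_l$, $\Omega_{l-1}$ and $B=2d$, to every sum produced in the preceding round. The images of $Q$ under the composed maps have norm at most $2^L\le B$, so the error bound always applies.

After round $L$, all the sums are univariate. Taking real parts, we obtain a random sum $G$ of at most $(2k_L)^L$ continuous ridge functions. Since $k_1+\dots+k_{l-1}\le2\cdot33^{l-1}k$ and $\gamma^{33}<3^{-3}$, for each $x\in Q$ we have
$$\mathbb E|P(x)-G(x)|^{1/2}\le2[P]\sum_{l=1}^L3^{k_1+\dots+k_{l-1}}\gamma^{k_l}\le2[P]\sum_{l=1}^L3^{-33^{l-1}k}\le4\cdot3^{-k}[P].$$
Markov's inequality gives
$$\mathbb P\bigl(|P(x)-G(x)|>\delta\bigr)\le1/16\qquad\text{for each }x\in Q.\tag{7}$$
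Since $\sum|c_\zeta|\le(\sum|c_\zeta|^{1/2})^2$, every realization of $G$ has Lipschitz constant at most
$$\Lambda=2d\,\Omega_L\bigl(3^{2k_L}(2M)^d\bigr)^2.$$

Choose a $(\delta/\Lambda)$-net of $Q$ with at most $(2\Lambda/\delta)^d$ points. Let $T$ be the least odd integer with $2^T>(2\Lambda/\delta)^d$, and take $T$ independent copies of $G$. By (7), the probability that at least half of them differ from $P$ by more than $\delta$ at a given point is at most $2^T16^{-T/2}=2^{-T}$.

So, for some realization, the median of the copies is within $\delta$ of $P$ on the whole net. Both the median and $P$ are $\Lambda$-Lipschitz. The median is therefore within $3\delta$ of $P$, and within $\varepsilon$ of $f$, everywhere on $Q$.

The network has at most $T(2k_L)^L$ free units, followed by $T$ ReLU layers of width $2T$. Finally,
$$k=O(d\log(d/\varepsilon)),\qquad k_L\le d^{11}k,\qquad \log\Omega_L\le(3k_L)^{2L}\log\Omega_0.$$
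Hence both $T$ and $(2k_L)^L$ are at most $(d\log_2(1/\varepsilon))^{O(L)}$. ∎

**Remark 12.** (i) For fixed $d$ and large $n$, Theorems 6 and 11 give
$$e^{-Cn\log n}\le\sup_{f\in\mathcal B}E(f,\mathcal F_{n,n,2})_{L^\infty(Q)}\le e^{-n^c},$$
with $c,C>0$ depending on $d$. We do not know the exact order. The upper bound shows that the two-sided polynomial estimates used in [1] to verify the criterion of Almira and Oikhberg [2] are false for these classes.

(ii) The upper bounds in Theorems 9 and 11 hold, as bounds on the best error, with one fixed continuous activation $\sigma$ in the free layer. Following the idea of [11], let the restrictions of $\sigma(\,\cdot+3j)$ to $[-1,1]$, $j\in\mathbb N$, run through all polynomials with rational coefficients. Each continuous free unit is then a uniform limit on $Q$ of single $\sigma$-units.
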